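# WHAT CAN A MARKOV CHAIN CERTIFY? A COMPLETE BLACK-BOX AUDIT OF BASELINE ERROR FOR REVERSIBLE SAMPLERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To read a gain in log score as evidence of new information, one must bound the baseline's distance from the Bayes predictor. We determine which such bounds can be obtained from Markov chain output. The setting is a Bayesian model that can be simulated, with a finite outcome, a baseline with a probability floor, and a reversible posterior sampler. The baseline's mean forward-KL error is at most a known constant times the survival probability of a walk driven by a chain started at the simulated parameter. Equality holds for ergodic samplers. Counting survivors gives a finite-sample upper confidence bound with no mixing assumption.

Our main theorem is a converse for inputs without atoms. Suppose any valid procedure that uses the simulator and sampler as black boxes certifies error $b$ with $T$ sampler calls. It may restart, branch, and adapt freely. Then counting survivors certifies $b+\eta$ with $O(T+1)$ calls. The constant depends on $\eta$, the number of classes, the floor, and the confidence level, but not on dimension or mixing time. In general the chain must be reweighted by a function that may depend on the model. No reweighting is needed to match fixed-length runs from simulated parameters. All guarantees are relative to the model and averaged over inputs.

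## 1 INTRODUCTION

A chain that stays in one posterior region can do so for two reasons. The data may have excluded the other regions, or the chain may be unable to reach them. In the first case its predictions are Bayes optimal. In the second, a better algorithm can beat it without observing anything new.

Anonymous (2026) shows why this matters for information claims. A predictive gain gives a lower bound on conditional information once an upper bound on baseline error, called a *witness*, has been subtracted. That paper constructs witnesses from a supplied reverse-KL budget or from a finite context. It notes that chain diagnostics do not provide one, and it leaves baseline validation for continuous, high-dimensional inputs unresolved.

Our question is: *which witnesses can be obtained by running a sampler whose mixing rate is unknown, and at what cost?* The answer has three parts. **Validity:** a simple sequential experiment, the *ruin audit*, gives a witness for every reversible sampler. **Indistinguishability:** whatever the sampler fails to forget can be turned into a hidden observation that the auditor cannot detect. **Completeness:** for nonatomic inputs, every valid black-box audit is therefore matched by a ruin audit of comparable cost. Table 1 gives the precise comparisons.

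## 2 ACCURACY AND CERTIFIABILITY ARE DIFFERENT TARGETS

Let $H$ be the available input and $\theta$ the parameter, both in standard Borel spaces. The state $X=(H,\theta)$ has law $P$. The outcome $Y$ has $K$ classes, with known probability vector $\ell(X)$ given $X$. The Bayes predictor is $p(H)=\mathbb E[\ell(X)\mid H]$. A fixed baseline reports $q(H)$, with all entries at least $\epsilon>0$. It may come from any method. Its error is
$$A_0=\mathbb E\,\mathrm{KL}(p(H)\|q(H)).$$

Let $G$ be an added input. Suppose a candidate using $(H,G)$ has expected log-score gain $\Delta$ and forward-KL error $A_1$. The established decomposition (Gneiting and Raftery, 2007; Anonymous, 2026) gives
$$I(Y;G\mid H)=\Delta-A_0+A_1\ge\Delta-A_0. \tag{1}$$

A *sampler* is a Markov kernel $M$ on states that leaves the input unchanged and makes $P(dx)M(x,dx')$ symmetric. Metropolis–Hastings and random-scan Gibbs kernels qualify. Irreducibility is not assumed. We call $(P,M)$ a *model*.

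An *audit* is a randomized procedure that knows $\ell$ and $q$ and has two operations. A **simulation** returns an independent state from $P$. A **call** at a state $x$ of its choice returns a draw from $M(x,\cdot)$. The audit sees states in full, adapts freely, and almost surely halts with a number $B$. It has level $\alpha$ if $\Pr(B\ge A_0)\ge1-\alpha$ in every model. It is *sound* if it has level $1/4$. It *certifies* $b$ in a given model if $\Pr(B\le b)\ge3/4$ there.

The *call measure* $\nu(D)$ is the expected number of calls made at states in $D$. Its total mass is the audit's cost. An audit is *$T$-warm* if $\nu\le TP$. Fixed-length runs from simulated states, of total length $T$, are $T$-warm. Runs from dispersed starting points and splitting schemes need not be.

**Table 1: What a ruin audit needs to match a sound audit that certifies $b$.** The input is nonatomic and $J=\log(8/b)$. Constants may depend on $K$, $\epsilon$, the level, and $\eta$.

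| Competing audit | Matching witness | Expected calls | Reweighting |
|---|---|---|---|
| Arbitrary, cost $T$ | $b+\eta$ | $O(T+1)$ | Model-dependent |
| Arbitrary, cost $T$ | $O(b)$ | $O((T+1/b)J/b)$ | Model-dependent |
| $T$-warm | $b+\eta$ | $O(T+1)$ | None |
| $T$-warm | $O(b)$ | $O((T+1/b)J^2)$ | None |

## 3 BOUNDING THE BASELINE ERROR BY A SURVIVAL PROBABILITY

### 3.1 THE RUIN AUDIT

Fix a bounded measurable *rate* $w>0$ on states. Start from a simulated state $X_0$. At state $x$, wait an exponential time of rate $w(x)$, call the sampler to obtain $x'$, and move there with probability $\min\{1,w(x')/w(x)\}$. For constant $w$ this is the original chain in continuous time. In general it is a form of umbrella sampling (Torrie and Valleau, 1977).

The process $(X_t)$ has generator $-\mathcal L_w$, where
$$\mathcal L_wg(x)=\int\min\{w(x),w(x')\}\,(g(x)-g(x'))\,M(x,dx').$$
It is stationary and reversible, also conditionally on $H$. Running it for time $t$ takes $t\,\mathbb Ew$ calls on average. With $(X,X')\sim P(dx)M(x,dx')$ and inner products in $L^2(P)$, its Dirichlet form is
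$$\mathcal E_w(g)=\langle g,\mathcal L_wg\rangle=\tfrac12\mathbb E\big[\min\{w(X),w(X')\}(g(X)-g(X'))^2\big].$$

Put $\Lambda=1+K\log(1/\epsilon)$. A *trial* has three steps.

1. Simulate $X_0$. Given $H$, draw a class $y$ and numbers $c,\zeta$ with density $1/(\Lambda c)$ on
$$\{q_y<c<1,\ 0<\zeta<1\}\ \cup\ \{0<\zeta<c<q_y\}.$$
The total mass is at most one. With the remaining probability the trial is dead from the start.
2. Set $F=\ell_y-c$ if $c>q_y$, and $F=c-\ell_y$ otherwise. Let $S_t=\int_0^tF(X_r)\,dr$.
3. The trial is alive at time $t$ if $\zeta<F(X_0)$ and $S_r>0$ for all $0<r\le t$. A dead trial makes no more calls.

Let $s(t)$ be the probability of being alive at time $t$. The *ruin audit* starts $n$ independent trials, advances them in any order, and stops by any rule. If $Z$ trials have not been seen to die, it reports $\Lambda$ times the level-$\alpha$ Clopper–Pearson upper limit for $Z$ successes in $n$.

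### 3.2 VALIDITY WITHOUT MIXING

For fixed $(H,y,c)$, define the nonincreasing function
$$\beta(t)=\mathbb E\big[F(X_0)\mathbf 1\{S>0\text{ on }(0,t]\}\mid H\big].$$
Since $F\le1$, and $F\le c$ when $c<q_y$, integrating out $\zeta$ gives
$$\Lambda s(t)=\mathbb E\sum_y\int_0^1\beta(t)\,\frac{dc}{c}. \tag{2}$$

**Lemma 1 (Ballot identity).** *For every $t>0$, $\int_0^t\beta(r)\,dr=\mathbb E[\max_{r\le t}S_r\mid H]$.*

*Proof.* The path $S$ is piecewise linear. The Lipschitz function $r\mapsto\min_{[r,t]}S$ has right derivative $F(X_r)\mathbf 1\{S>S_r\text{ on }(r,t]\}$. By stationarity, this derivative has conditional mean $\beta(t-r)$. Its integral is $S_t-\min_{[0,t]}S$, which has the law of $\max_{[0,t]}S$ by reversibility. □

This is a version of the classical ballot theorem for stationary processes (Kallenberg, 1999).

**Theorem 1 (Survival witness).** *In every model and for every rate, $A_0\le\Lambda s(\infty)$. Equality holds if $M$ is ergodic for almost every posterior. The ruin audit has level $\alpha$.*

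*Proof.* Direct integration gives, for any probability vector $p$,
$$\mathrm{KL}(p\|q)=\sum_y\left\{\int_{q_y}^1\frac{(p_y-c)_+}{c}\,dc+\int_0^{q_y}\frac{(c-p_y)_+}{c}\,dc\right\}. \tag{3}$$
By Lemma 1,
$$\beta(\infty)=\lim_{t\to\infty}t^{-1}\mathbb E[\max_{r\le t}S_r\mid H]\ge(\mathbb E[F(X_0)\mid H])_+.$$
Because $w>0$, the process has the same invariant functions as $M$. In the ergodic case, the ergodic theorem therefore gives equality. Substitute into (2) and compare with (3).

Finally, imagine continuing every trial forever. The number that never die is binomial with parameter $s(\infty)$. It is at most $Z$ under any stopping rule, and the upper limit increases with the count. □

### 3.3 HOW QUICKLY TRIALS DIE

Let $g_w=(\mathrm{Id}+\mathcal L_w)^{-1}\ell$. This is the mean of $\ell(X_t)$, given the starting state, at an independent exponential time of mean one. With $f_y=\ell_y-q_y$, define
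$$V(w)=\sum_y\langle f_y,(\mathrm{Id}+\mathcal L_w)^{-1}f_y\rangle=\sum_y\sup_g\{2\langle f_y,g\rangle-\|g\|^2-\mathcal E_w(g)\}. \tag{4}$$
The supremum is attained at $g=(\mathrm{Id}+\mathcal L_w)^{-1}f_y$, where it equals $\|g\|^2+\mathcal E_w(g)$. The spectral theorem gives $V(tw)\le V(w)/t$ for $0<t\le1$. We will also use
$$\sum_y\mathcal E_w(g_{w,y})=\sum_y\langle g_{w,y},\ell_y-g_{w,y}\rangle\le1. \tag{5}$$

The quantity $V$ combines the baseline's squared error with the variation that the chain has not averaged out. For example, if $M$ has spectral gap at least $\gamma$ on each posterior and $w$ is constant, then $V(w)\le2A_0+1/(\gamma w)$.

**Theorem 2 (Finite-time survival).** *For every $t>0$,*
$$\Lambda s(t)\le\mathbb E\,\mathrm{KL}(g_w\|q)+4K\epsilon^{-1/2}t^{-1/4}, \tag{6}$$
$$\Lambda s(t)\le81\,V(tw)/\epsilon. \tag{7}$$

*Proof.* We use the forward–backward decomposition of Lyons and Zheng (1988). For bounded $g$, the martingale $N_r=g(X_r)-g(X_0)+\int_0^r\mathcal L_wg(X_u)\,du$ satisfies $\mathbb EN_t^2=2t\mathcal E_w(g)$. Let $\widehat N$ be its counterpart for the path reversed on $[0,t]$. Then $2\int_0^r\mathcal L_wg=N_r+\widehat N_t-\widehat N_{t-r}$ away from jump times. Doob's inequality yields
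$$\mathbb E\sup_{r\le t}\Big|\int_0^r\mathcal L_wg(X_u)\,du\Big|^2\le\tfrac{25}2\,t\,\mathcal E_w(g). \tag{8}$$

For (6), write $\ell_y=g_{w,y}+\mathcal L_wg_{w,y}$. Let $\widetilde F$ be $F$ with $g_{w,y}$ in place of $\ell_y$. Lemma 1 gives
$$\beta(t)\le\mathbb E[\widetilde F(X_0)_+\mid H]+\delta_y,\qquad \delta_y=t^{-1}\mathbb E\Big[\sup_{r\le t}\Big|\int_0^r\mathcal L_wg_{w,y}\Big|\ \Big|\ H\Big].$$
Also $\beta(t)\le c/\epsilon$, so $\delta_y$ may be replaced by $\min\{\delta_y,c/\epsilon\}\le\sqrt{\delta_yc/\epsilon}$. By (2) and (3),
$$\Lambda s(t)\le\mathbb E\,\mathrm{KL}(g_w\|q)+2\sum_y\mathbb E\sqrt{\delta_y/\epsilon}.$$
Equations (5) and (8) give $\mathbb E\delta_y\le\sqrt{25/(2t)}$, which proves (6).

For (7), let $R_y=(2/t)\sup_{r\le t}|\int_0^rf_y(X_u)\,du|$. Monotonicity and Lemma 1 give
$$\beta(t)\le\frac2t\,\mathbb E\Big[\max_{[0,t]}S-\max_{[0,t/2]}S\ \Big|\ H\Big].$$
Since $F=\pm f_y-|c-q_y|$, the difference of maxima, multiplied by $2/t$, is at most $(R_y-|c-q_y|)_+$. When $c<q_y$ it is also at most $c$.

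Integrate these bounds against $dc/c$. The range $c>q_y$ contributes at most $R_y^2/(2q_y)$. On $c<q_y$ the integrand is at most $R_y/q_y$ and is supported on an interval of length at most $R_y$. Hence
$$\Lambda s(t)\le\frac3{2\epsilon}\sum_y\mathbb ER_y^2.$$
Now write $f_y=g+t\mathcal L_wg$. By (8) and Cauchy–Schwarz,
$$\mathbb ER_y^2\le4\Big(\|g\|+\sqrt{\tfrac{25}2t\mathcal E_w(g)}\Big)^2\le54\,(\|g\|^2+t\mathcal E_w(g)).$$
Summing over $y$ gives (7). □

**Corollary 1 (Cost of a small witness).** *Let $0<b\le1$, $J=\log(8/b)$, and $\alpha\le1/4$. If $V(w)\le36Kb$, a level-$\alpha$ ruin audit certifies $CKb/\epsilon$, where $C$ is absolute. It uses at most $\log(1/\alpha)/b$ simulations and has cost at most $\mathbb Ew\cdot\log(1/\alpha)/b$. For constant $w$, its cost is at most $2wJ\log(1/\alpha)$.*

*Proof.* Put $s_*=2916Kb/(\epsilon\Lambda)$. Then $s_*\ge2b$, because $\epsilon\Lambda\le K$. If $s_*\ge1$, report $\Lambda$ without making calls. Otherwise run $n=\lceil\log(1/\alpha)/s_*\rceil\le2\log(1/\alpha)/s_*$ trials to time one.

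By (7), $s(t)\le s_*/t$ for $t\le1$. Markov's inequality gives $Z\le4ns_*$ with probability at least $3/4$. The bound $\Pr\{\mathrm{Bin}(n,s)\le z\}\le e^{z-ns/2}$ then shows that the report is at most $2\Lambda(Z+\log(1/\alpha))/n\le10\Lambda s_*$.

Each trial costs at most $\mathbb Ew$. For constant $w$, it costs $w\int_0^1s(t)\,dt\le ws_*\log(e/s_*)$. □

For constant rates, abandoning dead trials thus replaces a factor $1/b$ by a logarithm.

## 4 WHY SLOW MIXING LOOKS LIKE EXTRA INFORMATION

In this section, $H$ has no atoms, and we fix a sound audit of finite cost that certifies $b$ in $(P,M)$. We cap its number of operations and let it report $\infty$ on reaching the cap. A large cap preserves soundness, leaves $\Pr(B\le b)\ge0.7$, and can only decrease $\nu$.

### 4.1 HIDING AN OBSERVATION IN THE INPUT

Let $U$ be a random vector jointly distributed with $X\sim P$. If $U$ were part of the input, the baseline's error would be
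$$A_U=\mathbb E\,\mathrm{KL}(\mathbb E[\ell(X)\mid H,U]\,\|\,q).$$
Let $(M_u)$ be a measurable family of input-preserving kernels. Assume that, for almost every $(h,u)$, the kernel $M_u$ is reversible for the law $\pi_{h,u}$ of $X$ given $(H,U)=(h,u)$.

In the *hidden experiment*, each input $h$ receives an unseen value $u(h)$ when first encountered. A simulation draws $(X,U)$ jointly and reveals only $X$. An input introduced by the audit receives its value from the law of $U$ given $H=h$. Calls at input $h$ use $M_{u(h)}$. The real experiment is the same, except that calls use $M$.

**Lemma 2 (Absorption).** *If $A_U>b$, the audit's outputs in the real and hidden experiments are at total variation distance at least $0.45$.*

*Proof.* Represent the law of $U$ given $H=h$ as $\Phi(h,\xi)$, with $\Phi$ measurable and $\xi$ uniform. Take refining finite partitions of the input space that separate points. Since $H$ has no atoms, they can be chosen with largest cell probability tending to zero.

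Assign an independent uniform $\xi_j$ to each cell, and set $u(h)=\Phi(h,\xi_j)$ on cell $j$. Keep the marginal law of $H$, and use the posterior $\pi_{h,u(h)}$ and the sampler $M_{u(h)}$. For almost every $(\xi_j)$ this is a model.

Its baseline error is a sum of independent cell contributions, each at most $\log(1/\epsilon)$ times the cell's probability. The error has mean $A_U$ and variance tending to zero. By soundness, the probability of $B\le b$, averaged over these models, is at most $1/4+o(1)$.

The marginal law of $H$ does not depend on $(\xi_j)$, so the variables of unvisited cells remain independent and uniform. The averaged experiment can therefore be coupled to the hidden one until two distinct encountered inputs share a cell. The probability of this tends to zero. Thus $\Pr(B\le b)\le1/4$ in the hidden experiment, compared with at least $0.7$ in the real one. □

### 4.2 CHOOSING AN OBSERVATION THE AUDIT CANNOT DETECT

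An adaptive audit can concentrate its calls on rare states, and it may see a transition far more often in one direction than in the other. We therefore attach $U$ to a *pair* of states and let the more heavily examined state generate it. Reversibility is preserved, and the change to the sampler falls on the direction that the audit examines less.

Write $\nu=v_0P+\nu_s$, with $\nu_s$ carried by a $P$-null set $\mathcal N$. Let $v$ be a bounded positive function. Set $\omega(x,x')$ equal to $1$, $1/2$, or $0$ according as $v(x')$ is greater than, equal to, or less than $v(x)$. Given a measurable family of densities $\varphi_x$, positive on a common support, draw $(X,X')\sim P(dx)M(x,dx')$ and then
$$U\sim\varphi_{X,X'},\qquad\varphi_{x,x'}=(1-\omega(x,x'))\varphi_x+\omega(x,x')\varphi_{x'}. \tag{9}$$
Put $\psi(r)=r-1-\log r$.

**Lemma 3 (Undetectable observations).** *Let $d$ be bounded and symmetric, with $\psi(\varphi_{x'}(u)/\varphi_x(u))\le d(x,x')$ for all $x,x',u$. If*
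$$\tfrac12\mathbb E\big[\min\{v(X),v(X')\}\,d(X,X')\big]+\|d\|_\infty\,\mathbb E(v_0-v)_+\le\tfrac14, \tag{10}$$
*then the observation (9) satisfies $A_U\le b$.*

*Proof.* Define $M_u(x,dx')\propto\varphi_{x,x'}(u)M(x,dx')$ off $\mathcal N$, and $M_u=M$ on $\mathcal N$. The density $\varphi_{x,x'}$ is symmetric in $x,x'$, so $(X,X')$ is exchangeable given $(H,U)$. Since $M_U(X,\cdot)$ is a version of the law of $X'$ given $(X,U)$, these kernels are reversible as required.

For $x\notin\mathcal N$, let $r(x')=\varphi_{x,x'}(u)/\varphi_x(u)$. Then
$$\mathrm{KL}(M(x,\cdot)\|M_u(x,\cdot))=\log\!\int r\,dM-\int\log r\,dM\le\int\psi(r)\,dM\le\int\omega\,d\,dM.$$
All integrals are against $M(x,dx')$. The last step uses convexity of $\psi$ and $\psi(1)=0$. The bound does not depend on $u$.

Include the hidden values in both transcripts. By the chain rule, the KL divergence from the real experiment to the hidden one is at most $\mathbb E[v_0(X)\,\omega\,d]$. Now use $v_0\le v+(v_0-v)_+$, exchangeability of $(X,X')$, and
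$$v(x)\omega(x,x')+v(x')\omega(x',x)=\min\{v(x),v(x')\}.$$
The divergence is at most the left side of (10). Pinsker's inequality bounds the total variation distance by $\sqrt{1/8}<0.45$, so Lemma 2 gives $A_U\le b$. □

## 5 MATCHING EVERY SOUND AUDIT

**Theorem 3 (Completeness of ruin audits).** *Suppose $H$ has no atoms. Let a sound audit certify $b>0$ in $(P,M)$ with cost at most $T$ and any number of simulations. Let $\alpha\le1/4$.*

*(a) For every $\eta>0$, a level-$\alpha$ ruin audit certifies $b+\eta$ in this model. It uses at most $C_1\log(1/\alpha)$ simulations and has cost at most $C_1(T+1)\log(1/\alpha)$. Here $C_1$ depends only on $\eta$, $K$, and $\epsilon$.*

*(b) If $b\le1$ and $J=\log(8/b)$, there is a rate with*
$$\mathbb Ew\le4096\,J\,(T+1/b),\qquad V(w)\le36Kb. \tag{11}$$
*Hence a level-$\alpha$ ruin audit certifies $CKb/\epsilon$ at cost at most $C(T+1/b)(J/b)\log(1/\alpha)$, with $C$ absolute.*

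*(c) If the given audit is $T$-warm, the rates in (a) and (b) can be constant. The cost in (b) is then at most $C(T+1/b)J^2\log(1/\alpha)$.*

Up to scaling, truncation, and a floor, the rate is the density of the competing audit's call measure. Thus it suffices to copy where that audit spends its calls. Its decision rule can be discarded.

### 5.1 MATCHING THE VALUE

*Proof of (a).* We choose constants $\tau\in(0,1)$, $\gamma>0$, and $C_0$ in that order, depending only on $\eta$ and $K$. Put $v=1+\min\{v_0,\Gamma\}$, $w=C_0v$, and $g=g_w$. Whatever the cutoff $\Gamma$, we have $\mathbb Ew\le C_0(T+1)$.

Let $\varphi_x$ be the density of $g(x)$ plus independent Laplace noise of scale $\gamma$ in each coordinate. Its log-likelihood ratios are at most $|g(x)-g(x')|_1/\gamma\le2/\gamma$ in absolute value. We may therefore take
$$d(x,x')=Ke^{2/\gamma}\gamma^{-2}|g(x)-g(x')|_2^2.$$
By (5), the first term of (10) is at most $Ke^{2/\gamma}\gamma^{-2}/C_0$. For large $C_0$, and then large $\Gamma$, Lemma 3 gives $A_U\le b$.

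Next we bound $A_U$ from below. Since $w\ge C_0$, equation (5) gives
$$\mathbb E|U-g(X)|_1\le K\gamma+\mathbb E[\omega\,|g(X')-g(X)|_1]\le K\gamma+\sqrt{K/C_0}.$$
For any positive vector $r$ and probability vector $p$,
$$\mathrm{KL}(p\|q)\ge\sum_y\{p_y\log(r_y/q_y)-r_y+q_y\}.$$
Apply this conditionally on $(H,U)$, with $r_y$ equal to $U_y$ clipped to $[\tau,1]$. On that interval each summand is $2/\tau$-Lipschitz in $r_y$. Writing $\bar g_y=\max\{g_y,\tau\}$, we obtain
$$A_U\ge\sum_y\langle\ell_y,\log(\bar g_y/q_y)\rangle-K\tau-\frac2\tau\big(K\gamma+\sqrt{K/C_0}\big).$$
Moves preserve $q$, and $\log\bar g_y$ is a nondecreasing function of $g_y$. Hence
$$\langle\ell_y-g_y,\log(\bar g_y/q_y)\rangle=\langle\mathcal L_wg_y,\log\bar g_y\rangle\ge0.$$
The sum in the bound on $A_U$ is therefore at least $\mathbb E\,\mathrm{KL}(g\|q)$. Suitable $\tau,\gamma,C_0$ give $\mathbb E\,\mathrm{KL}(g\|q)\le b+\eta/3$.

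By (6), some $t$ depending only on $\eta,K,\epsilon$ has $\Lambda s(t)\le b+2\eta/3$. Run $n$ trials to that time. By Chebyshev's inequality, $Z/n\le s(t)+n^{-1/2}$ with probability at least $3/4$. By Hoeffding's inequality, the upper limit is at most $Z/n+\sqrt{\log(1/\alpha)/(2n)}$. Taking $n$ of order $\lceil\Lambda^2\eta^{-2}\rceil\log(1/\alpha)$ certifies $b+\eta$ at cost at most $nt\,\mathbb Ew$. □

### 5.2 MATCHING SMALL ERRORS

For small $b$, the hidden observation must work at every scale from $\sqrt b$ to one. We let its noise grow with the signal and add a heavy-tailed floor.

*Proof of (b).* Choose $\Gamma$ with $\mathbb E(v_0-\Gamma)_+\le b/(500J)$. Put $v=1/b+\min\{v_0,\Gamma\}$ and $w=4096Jv$. Fix a class, and write
$$f=f_y,\qquad g=(\mathrm{Id}+\mathcal L_w)^{-1}f,\qquad\sigma^2=\langle f,g\rangle=\|g\|^2+\mathcal E_w(g).$$
Then $|g|\le1$ and $\sigma\le1$. It suffices to rule out $\sigma^2>36b$, so assume that inequality.

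*The observation.* For $|a|\le1$, let $\lambda_a=\sigma+|a|$ and define the density
$$\kappa_a(u)=\frac1{\lambda_a}\cos^2\!\Big(\frac{\pi(u-a)}{2\lambda_a}\Big)\mathbf 1\{|u-a|\le\lambda_a\}.$$
It is supported in $[-3,3]$, has mean $a$, and has second moment at most $2a^2+\sigma^2$. For fixed $u$, the function $\sqrt{\kappa_a(u)}$ is Lipschitz in $a$, with derivative at most $(\tfrac12+\pi)\lambda_a^{-3/2}$ in absolute value. On the support, $\sigma+|u|\le2\lambda_a$. Therefore
$$\big(\sqrt{\kappa_a(u)}-\sqrt{\kappa_{a'}(u)}\big)^2\le\frac{128(a-a')^2}{(\sigma+|u|)^3}. \tag{12}$$

Let $\rho$ be the density on $[-3,3]$ proportional to $\sigma^2/(\sigma+|u|)^3$. The normalizing integral is $1-\sigma^2/(\sigma+3)^2\in[15/16,1]$. Thus $\rho(u)\ge\sigma^2/(\sigma+|u|)^3$. Its mean is zero, and its second moment is at most $\frac{32}{15}\sigma^2\log(1+3/\sigma)\le3J\sigma^2$. Set
$$\varphi_x=(1-1/J)\,\kappa_{g(x)}+\rho/J.$$

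*The audit cannot detect it.* Let $r=\varphi_{x'}(u)/\varphi_x(u)$. By (12) and $\varphi\ge\rho/J$, both $(\sqrt r-1)^2$ and $(1/\sqrt r-1)^2$ are at most $128J(g(x)-g(x'))^2/\sigma^2$. Since $\psi(r)\le(\sqrt r-1/\sqrt r)^2$, we may take
$$d(x,x')=512J(g(x)-g(x'))^2/\sigma^2.$$
The first term of (10) equals $\mathcal E_w(g)/(8\sigma^2)\le1/8$. The second is at most $1/8$, because $\|d\|_\infty\le57J/b$. Lemma 3 gives $A_U\le b$.

*It would reveal a large error.* From (9),
$$\mathbb E[f(X)U]=(1-1/J)\big\{\sigma^2+\mathbb E[f(X)\,\omega\,(g(X')-g(X))]\big\}.$$
We have $|f|\le1$ and $\mathbb E[\omega\,(g(X')-g(X))^2]=\mathcal E_1(g)\le b\sigma^2/4096$. The last expectation in the display is thus at most $\sigma\sqrt b/64\le\sigma^2/384$ in absolute value. As $J\ge2$, it follows that $\mathbb E[f(X)U]\ge\sigma^2/3$. The second-moment bounds give $\mathbb EU^2\le4\|g\|^2+4\sigma^2\le8\sigma^2$. By Pinsker's inequality and Cauchy–Schwarz,
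$$A_U\ge2\,\mathbb E\big[\mathbb E[f(X)\mid H,U]^2\big]\ge\frac{2\,\mathbb E[f(X)U]^2}{\mathbb EU^2}\ge\frac{\sigma^2}{36}>b.$$
This contradiction proves (11). Corollary 1 gives the cost. □

*Proof of (c).* Here $v_0\le T$. Use $v=T+1$ in (a) and $v=T+1/b$ in (b). The second term of (10) vanishes, and the constant-rate bound of Corollary 1 applies. □

### 5.3 CONSEQUENCES FOR INFORMATION CLAIMS

Let $L_\Delta$ be a lower confidence bound for the gain, with failure probability $\alpha'$. By (1), a level-$\alpha$ ruin audit gives $I(Y;G\mid H)\ge L_\Delta-B$ with probability at least $1-\alpha-\alpha'$. For an ergodic sampler and a consistent $L_\Delta$, this bound approaches $I(Y;G\mid H)-A_1$ as the sample sizes and run length grow. No reverse-KL budget is needed.

One might hope to certify information more cheaply by avoiding a witness. For information about the parameter, this is impossible.

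**Corollary 2 (Information certificates imply witnesses).** *Let $H$ be nonatomic, and take $G=\theta$ with candidate $\ell$. Suppose an audit returns a lower bound on $I(Y;\theta\mid H)$ that holds with probability at least $3/4$ in every model. Suppose that in $(P,M)$ it has cost at most $T$ and returns at least $\Delta-b$ with probability at least $3/4$. Then the conclusions of Theorem 3 hold.*

*Proof.* Soundness was used only in Lemma 2. In the random models built there, $I(Y;\theta\mid H)$ is again a sum of independent, bounded cell contributions. It concentrates at $\Delta-A_U$. The same proof applies to the event that the output is at least $\Delta-b$, with output $-\infty$ at the operation cap. □

### 5.4 WHEN THE AUDIT CAN READ DENSITIES

Diagnostics often inspect the log posterior along a run. To cover this, let a model also specify posterior densities relative to a fixed reference measure. Call a state *visited* if a simulation or call has returned it.

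**Proposition 1 (Density traces).** *Let $H$ be nonatomic, $0<b\le1$, and $T\ge1$. Consider a sound, $T$-warm audit that calls only at visited states and may read posterior density ratios between visited states with the same input. If it certifies $b$, then $V(32T^2)\le Kb$. Hence, for $\alpha\le1/4$, a constant-rate ruin audit of level $\alpha$ certifies $CKb/\epsilon$ at cost at most $64T^2J\log(1/\alpha)$.*

*Proof.* Take $w=32T^2$, define $f,g,\sigma$ as above, and suppose $\sigma^2>b$. Let $U$ be uniform on $[g(X)-\sigma/2,g(X)+\sigma/2]$. Then $\mathbb E[f(X)U]=\sigma^2$ and $\mathbb EU^2\le13\sigma^2/12$, so $A_U>b$.

Given $U=u$, the posterior is restricted to $\{|g-u|\le\sigma/2\}$. Let $M_u$ reject moves that leave this set. Density ratios within the set are unchanged, and the proof of Lemma 2 applies with the additional operation.

For each input, the grid $U+\sigma/2+\sigma\mathbb Z$ is uniformly shifted and independent of the real transcript. The two experiments agree until a call moves $g$ across this grid. That has probability at most
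$$T\,\mathbb E|g(X)-g(X')|/\sigma\le T\sqrt{2/w}=1/4,$$
contradicting Lemma 2. Now apply Corollary 1. □

## 6 AN EXAMPLE: WHAT REWEIGHTING CAN AND CANNOT SAVE

Equation (11) converts test functions in (4) into lower bounds against all black-box audits.

Let $H$ be uniform on $[0,1]$ and independent of $\theta\in\{-m,\dots,m\}$, with $m$ even and $\pi_i=\Pr(\theta=i)\propto2^{|i|}$. Take $K=2$, $\ell_1(i)=(1+\operatorname{sign}i)/2$, and $q=(1/2,1/2)$, so that $A_0=0$. Let $M$ be the nearest-neighbor Metropolis kernel.

**Proposition 2 (An exponential separation).** *Fix $b=1/300$ and let $m\to\infty$. The least cost of a sound audit certifying $b$ in this model is $\Theta(m^2)$. A sound $T$-warm audit requires $T=\Omega(2^m)$.*

*Proof.* Here $f=\operatorname{sign}(i)/2$, and the two classes contribute equally to $V$. For functions of $i$ alone,
$$\mathcal E_w(g)=\sum_ic_i(g(i+1)-g(i))^2,\qquad c_i=\tfrac12\min\{\pi_i,\pi_{i+1}\}\,\mathbb E\min\{w(H,i),w(H,i+1)\}.$$
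In particular, $\sum_ic_i\le\mathbb Ew/2$.

Set $g=f$ on $|i|\ge m/2$. Across the $m$ central edges, use increments proportional to $1/c_i$. The energy is $1/\sum_{\rm central}c_i^{-1}\le\mathbb Ew/(2m^2)$. The central states have vanishing probability, so (4) gives
$$V(w)/2\ge1/4-o(1)-\mathbb Ew/(2m^2).$$
Equation (11) requires $V(w)/2\le0.12$, which forces $T=\Omega(m^2)$. For constant $w$, the test function $g=f$ has energy $O(w2^{-m})$. Theorem 3(c) then gives $T=\Omega(2^m)$.

For the upper bound, take $w(i)=W/((2m+1)\pi_i)$. Then $\mathbb Ew=W$ and $c_i=W/(4(2m+1))$. Since $f$ has mean zero,
$$\langle f,g\rangle^2\le(\max g-\min g)^2\le8m(2m+1)\,\mathcal E_w(g)/W.$$
Thus $V(w)=O(m^2/W)$. By (7), a fixed number of trials with $W=O(m^2)$ certifies $b$. □

Certification can therefore be exponentially cheaper than waiting for the chain to cross between modes. The example also shows that Theorem 3 would be false if only constant rates were allowed.

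## 7 RELATED WORK AND LIMITATIONS

Starting a chain from an exact draw is an old idea. It underlies exact Monte Carlo tests (Besag and Clifford, 1989), tests of sampler implementations (Geweke, 2004), and planted initialization (Zdeborová and Krzakala, 2016). Simulation-based calibration uses simulated parameters to detect errors (Talts et al., 2018). The closest earlier certificates are bidirectional Monte Carlo (Grosse et al., 2016) and divergence estimates over simulations (Domke, 2021). They control divergences through log weights and need an annealing path or a tractable approximating density. The ruin audit needs neither, and its bounded trials give finite-sample coverage.

Couplings bound convergence error through expected meeting times (Biswas et al., 2019). Empirical mixing-time intervals exist for finite reversible chains, at a cost that grows with the inverse of the smallest stationary probability (Hsu et al., 2019). Diagnosing convergence is computationally hard in the worst case (Bhatnagar et al., 2011), and recent work studies what familiar diagnostics miss (Brown, 2026; Smola, 2026).

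Earlier optimality results concern the asymptotic variance of empirical estimators, splitting schemes, and biasing potentials (Greenwood and Wefelmeyer, 1999; Webber et al., 2020; Chak et al., 2023). Theorem 3 instead compares finite-budget certificates, model by model, against all adaptive black-box audits. We know of no earlier result of this kind.

Several tools are borrowed. Identity (3) is a threshold representation of a proper score (Schervish, 1989). The resolvent method follows Kipnis and Varadhan (1986). Abandoning unpromising trials early is familiar from adaptive estimation with many coins (Lee and Valiant, 2021). Hiding a variable in a nonatomic input follows Shah and Peters (2020) and Barber (2020). The contributions here are the survival witness, the reversible hidden observation of Lemma 3, and the completeness theorem joining them.

The witness describes the simulated model and averages over its inputs. It does not validate that model or certify a particular dataset. The converse does not cover procedures that inspect the model's code or evaluate its density freely. Proposition 1 treats only densities at visited states.

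A nonconstant matching rate may be hard to compute. A poor choice costs power but cannot invalidate the audit. Our constants are large, and the proof of Theorem 3(a) gives exponential dependence on a power of $1/\eta$. Part (b) avoids this but loses a factor of order $K/\epsilon$ in the witness. We do not know whether its factor $1/b$ in cost is necessary.

## 8 CONCLUSION

In a model that can be simulated, a reversible sampler supplies a valid bound on baseline error even when nothing is known about its mixing. For nonatomic inputs, a suitably reweighted ruin audit matches any other black-box bound, to any fixed tolerance, at proportional cost. The obstacle to doing better is that variation the sampler has not explored cannot be distinguished from information the input already contained.
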